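# How Deep Can Predictive Coding Learn under Weight Decay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by equilibrating its activities before each weight update. Innocenti et al. showed that this gives deep linear networks negative curvature at the origin, at any depth. Weight decay, which turns the origin into a local minimum for backpropagation, therefore leaves it a strict saddle for PC when the decay is small. Here, we ask whether PC removes this trap or only moves it. We show that the answer changes at a critical depth. With decay $\gamma$, this depth is $\log(1/\gamma)/\log\kappa$ up to a bounded number of layers, where $\kappa=2.8155\ldots$ is the same for all datasets with non-degenerate targets and all widths at least the output dimension. Below it, every critical point is a strict saddle or a global minimum, the minimum is unique up to rotations of the hidden layers, and gradient flow reaches it from almost every initialisation. Above it, there are spurious local minima, and every sufficiently small initialisation converges to a network that outputs zero. For scalar outputs our non-asymptotic threshold is optimal at every depth from seven onwards.

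## 1 Introduction

Predictive coding (PC) is a local alternative to backpropagation (BP) in which activities and weights descend a common energy. Innocenti, Achour, Singh and Buckley [1] computed this energy at the inference equilibrium of deep linear networks (DLNs). They proved that the origin and other zero-rank saddles are strict at any depth, and conjectured that all saddles are.

Their result has a notable consequence under weight decay. With two or more hidden layers, the Hessian of the mean squared error (MSE) vanishes at the origin. Any decay then makes the origin a local minimum, which is spurious if the decay is small and the targets correlate with the inputs [2, 3]. For PC, a small decay cannot cancel the negative curvature. The regularised setting is also a natural one for PC, whose weights are observed to keep growing when unconstrained [4, 5].

However, the escape direction found in [1] involves only the last weight matrix. A network that follows it still outputs zero, and continues to do so until every earlier layer has switched on. Each of these layers has to overcome the decay. *How many layers can PC switch on, and what does the landscape look like when it can switch on all of them?*

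We answer both questions for DLNs. After the setup (§2), we state the results (§3), work through an example (§4), and discuss their scope (§5). Appendix A contains related work and all proofs.

### 1.1 Summary of contributions

- We reduce the regularised energy to a chain of activity Gram matrices (Theorem 1).
- Under an explicit condition on depth and decay, we prove that **all saddles are strict and all local minima are global** (Theorem 2). This covers critical points of every rank and requires no whitening or commutativity of the data. To our knowledge, it is the first such result for PC at general depth. The corresponding statement for BP is false.
- We show that the condition is optimal for scalar outputs: a non-strict saddle can appear as soon as it fails (Theorem 3).
- We prove that in deeper networks, learning from a small initialisation reaches only the last $O(\log(1/\gamma))$ layers (Theorem 4).
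- We show that the two regimes meet at a critical depth with a universal constant (Theorem 5).

## 2 Preliminaries

**Notation.** We write $W_{k:\ell}=W_k\cdots W_\ell$, with empty products equal to $I$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the positive semi-definite order.

**Definition 1.** A critical point is a *strict saddle* if its Hessian has a negative eigenvalue, and *second-order critical* otherwise. A second-order critical point that is not a local minimum is a *non-strict saddle*. A local minimum that is not global is *spurious*.

### 2.1 Deep linear networks

The parameters are $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $n_0=d_x$ and $n_L=d$. The data $(x_i,y_i)_{i=1}^N$ have uncentred empirical covariances $\Sigma_{xx},\Sigma_{yx},\Sigma_{yy}$. We assume throughout that

$$L\ge3,\qquad n_1,\dots,n_{L-1}\ge d,\qquad \Sigma_{yy}\succ0 .$$

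The covariance of the least-squares residual is $\Sigma_{rr}=\Sigma_{yy}-\Sigma_{yx}\Sigma_{xx}^{+}\Sigma_{xy}$. The ratio of the largest to the smallest non-zero eigenvalue of $\Sigma_{xx}$ is $\chi$.

### 2.2 Predictive coding with weight decay

With $z_{0,i}=x_i$ and $z_{L,i}=y_i$ clamped, the equilibrated energy is

$$\mathcal F^*(\theta)=\min_z\frac1{2N}\sum_{i,\ell}\|z_{\ell,i}-W_\ell z_{\ell-1,i}\|^2=\frac1{2N}\sum_i r_i^TS^{-1}r_i, \tag{1}$$

where $r_i=y_i-W_{L:1}x_i$ and $S=I+\sum_{\ell=2}^LW_{L:\ell}W_{L:\ell}^T$ [1, Theorem 1]. For $\gamma>0$ we study

$$\mathcal F_\gamma(\theta)=\mathcal F^*(\theta)+\frac\gamma2\sum_{\ell=1}^L\|W_\ell\|_F^2$$

and its gradient flow $\dot\theta=-\nabla\mathcal F_\gamma(\theta)$.

## 3 Theoretical results

### 3.1 Regularised energy as a chain of Gram matrices

Eq. 1 eliminates the activities. Weight decay lets us eliminate the weights instead, since each layer solves a ridge regression. Define

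$$Z_\ell=\frac{[z_{\ell,1},\dots,z_{\ell,N}]}{\sqrt{N\gamma}},\qquad K_\ell=Z_\ell^TZ_\ell,\qquad Q_\ell=I+K_\ell .$$

> **Theorem 1 (Gram chain).** The critical points of $\mathcal F_\gamma$ are in bijection with those of
> $$\mathcal K(Z_1,\dots,Z_{L-1})=\sum_{\ell=1}^L\operatorname{tr}\big(K_\ell Q_{\ell-1}^{-1}\big).$$
> The bijection preserves second-order criticality, local minimality and global minimality. At a second-order critical point,
> $$Q_{\ell+1}\preceq I+Q_\ell Q_{\ell-1}^{-1}Q_\ell,\qquad 1\le\ell<L. \tag{2}$$

See §A.3.1 for the proof. Now consider a scalar chain with no input whose first hidden layer is just about to switch on. Then $Q_0=Q_1=1$ and Eq. 2 is an equality. This gives the sequence behind all our thresholds:

$$s_0=s_1=1,\qquad s_{n+1}=1+\frac{s_n^2}{s_{n-1}},\qquad \tau_n=s_n-1 .$$

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
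| $\tau_n$ | 1 | 4 | 12.5 | 36.45 | 103.9 | 293.8 | 828.4 | 2333.7 |

It grows as $s_n=\Theta(\kappa^n)$ (§A.1), where

$$\kappa=\sum_{n\ge0}\frac1{s_n}=1+1+\frac12+\frac15+\frac2{27}+\dots=2.8155\ldots$$

### 3.2 Analysis of the landscape below the critical depth

Define the data scale

$$\sigma=\begin{cases}\lambda_{\min}(\Sigma_{rr})/4, & \Sigma_{rr}\succ0,\ d\ge2,\\ \Sigma_{rr}, & \Sigma_{rr}>0,\ d=1,\\ \lambda_{\min}(\Sigma_{yy})/\chi, & \Sigma_{rr}=0 .\end{cases}$$

In the remaining case, only some output directions can be fitted exactly. There we assume $\gamma\le1$ and set $\sigma=c\,\gamma^{2/L}$, where $c>0$ depends only on the data and is obtained in §A.3.4.

> **Theorem 2 (Only strict saddles and global minima).** Suppose that $\gamma\tau_L<\sigma$.
>
> (a) Every critical point of $\mathcal F_\gamma$ is a strict saddle or a global minimum.
>
> (b) The global minimum is unique up to $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^T$, with $O_\ell$ orthogonal and $O_0,O_L$ identities. Gradient flow converges to a global minimum from almost every initialisation.
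>
> (c) With $\beta=\min\{1,(\sigma-\gamma\tau_L)/\|\Sigma_{xx}\|\}$, the minimum satisfies the least-squares normal equations up to
> $$\|\Sigma_{yx}-W_{L:1}\Sigma_{xx}\|\le5\sqrt{\gamma\|\Sigma_{yy}\|/\beta}.$$

In particular, at any fixed depth, the property conjectured in [1] holds once any sufficiently small positive decay is added.

The proof (§A.3.2–A.3.5) does not solve for the critical points. Given a second-order critical point, we project the dataset onto the $d$ sample directions spanned by its residuals. This produces a lower bound on the energy that is tight at that point. A comparison principle for Eq. 2 then shows that the point minimises the lower bound.

The number $\tau_L$ in Theorem 2 cannot be lowered (§A.3.6).

> **Theorem 3 (Optimality of the threshold).** Let $L\ge7$, $d=1$ and $\Sigma_{yx}=0$. If $\gamma\tau_L=\sigma$, then $\mathcal F_\gamma$ has a non-strict saddle.

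### 3.3 Analysis of the landscape above the critical depth

Let $\Omega_k=\{\theta:W_1=0,\dots,W_k=0\}$. This subspace contains the origin, and every network in it outputs zero.

> **Theorem 4 (Finite reach of learning).** Let $3\le k\le L$ and $m=L-k+1$. Suppose that $\gamma\tau_{m+1}>\|\Sigma_{yy}\|$.
>
> (a) $\Omega_k$ contains a local minimum of $\mathcal F_\gamma$.
>
> (b) From every initialisation in an open neighbourhood of $\Omega_k$, gradient flow drives $W_1,\dots,W_k$ to zero exponentially fast.
>
> (c) If also $\lambda_{\min}(\Sigma_{yy})\ge\gamma\,m\,e^{m+1}$, then $\Omega_k$ contains no global minimum.

See §A.3.7 for the proof. For $k=3$ the hypothesis reads $\gamma\tau_{L-1}>\|\Sigma_{yy}\|$, and it does not involve the inputs. The origin itself is still a strict saddle whenever $\gamma<\|\Sigma_{yy}\|$, by [1, Eq. 8]. PC then escapes it, but without ever connecting the output to the input.

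Together, Theorems 2 and 4 locate the transition (§A.3.8).

> **Theorem 5 (Critical depth).** Let $L_c=\log(1/\gamma)/\log\kappa$. There are $C,\gamma_0>0$, depending only on the data, such that the following hold for all $\gamma\le\gamma_0$.
>
> (a) If $3\le L\le L_c-C$, all saddles are strict and all local minima are global. From almost every initialisation, gradient flow converges to a global minimum, at which $\|\Sigma_{yx}-W_{L:1}\Sigma_{xx}\|\le C\gamma^{1/6}$.
>
> (b) If $L\ge L_c+C$, there is a spurious local minimum with $W_{L:1}=0$. From every sufficiently small initialisation, $W_{L:1}\to0$.

## 4 Example

Consider a chain of unit width trained on $y=-x$, with $\Sigma_{xx}=1$ and $\gamma=10^{-3}$. Here $\sigma=1$. For BP, the origin is a local minimum at every depth $L\ge3$. For PC, the inequalities $\tau_8<1000<\tau_9$ give the following.

- If $L\le8$, almost every initialisation converges to a global minimum.
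- If $L\ge10$, all but the last seven weights decay to zero from every sufficiently small initialisation.

Only $L=9$ is left undecided. At $L=10$, an exact fit with weights $\pm1$ has $2\mathcal F_\gamma/\gamma=10$. By Eq. 9 below, every critical point in $\Omega_3$ has $2\mathcal F_\gamma/\gamma\ge e\log125>13$. The local minimum of Theorem 4 is therefore spurious.

## 5 Discussion

Under weight decay, PC has a fully benign landscape up to about $0.966\log(1/\gamma)$ layers, while the MSE loss loses this property at three layers. Beyond that depth, small initialisations are trapped at zero output under PC as well.

### 5.1 Implications

Curvature at the origin does not determine whether PC learns from a small initialisation. The smallest Hessian eigenvalue there is $\gamma-\|\Sigma_{yy}\|$ on both sides of the transition.

Our results also give a scaling rule. To stay in the benign regime, each additional layer requires dividing the decay by about $2.8$. This obstacle is present with exact inference, so a better inference solver cannot remove it.

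### 5.2 Limitations

We treat linear networks with no layer narrower than the output (apart from the input), identity covariances, uniform decay and gradient flow. We report no experiments and make no claim about $\gamma=0$. The attracting neighbourhood in Theorem 4 is not quantified, and large initialisations may succeed above the critical depth. Finally, our general proof that the minima in Theorem 5(b) are spurious uses the narrow gap between $\kappa$ and $e$, so it gives a very small $\gamma_0$. The example shows that spurious minima also occur at ordinary values of $\gamma$.

## A Appendix

### A.1 General notation and definitions

We work with $J=2\mathcal F_\gamma/\gamma$, which only rescales time in the gradient flow. We write

$$E_\ell=Z_\ell-W_\ell Z_{\ell-1},\qquad M=W_{L:1},\qquad R=Z_L-MZ_0 .$$

The ratios $\rho_n=s_n/s_{n-1}$ satisfy

$$\rho_1=1,\qquad \rho_{n+1}=\rho_n+1/s_n. \tag{3}$$

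Hence $\rho_n\ge2$ for $n\ge2$, $s_n\ge2^{n-1}$, and $\rho_n$ increases to $\kappa$. The first five terms of the series give $\kappa>2.77>e$, and a geometric bound on its tail gives $\kappa<3$. The differences $\kappa-\rho_n$ are summable, so $c\kappa^n\le s_n\le\kappa^n$ for an absolute $c>0$.

We use two standard results.

- **(F1)** A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point (Łojasiewicz; see [16]).
- **(F2)** Let $g$ be a $C^1$ map of $\mathbb R^p$ whose derivative is everywhere invertible. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set [17].

### A.2 Related work

#### A.2.1 Theories of predictive coding

**Landscape.** The closest work is [1], which proves strictness of zero-rank saddles without regularisation. Examples of bad minima of PC energies are given in [6]. In [7], the equilibrated energy is shown to approach the MSE loss for suitably parameterised networks that are much wider than deep. Our results concern the parameterisation of [1] at finite width.

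**Depth.** In [8], the energy of deep networks is observed to concentrate near the output. In [9], an exponential signal decay is traced to the numerical simulation of inference. The limit in Theorem 4 is instead a property of the exactly equilibrated energy.

#### A.2.2 Weight decay and linear networks

**The MSE loss.** The unregularised landscape is classified to second order in [10]. With decay, [2] identifies the bad minimum at the origin. For matrix factorisation, [3] classifies all critical points and [11] proves generic uniqueness of the optimal product. The classification in [3] uses the balance identity $W_{\ell+1}^TW_{\ell+1}=W_\ell W_\ell^T$, which fails for PC (Eq. 7), and assumes orthogonal inputs.

**Techniques.** The objective $\mathcal K$ is the PC counterpart of the reformulation of regularised BP in [12], which has $K_{\ell-1}^+$ in place of $(I+K_{\ell-1})^{-1}$. The rank argument in §A.3.1 is standard in low-rank semidefinite optimisation [13]. Lemma 1 combines the sliding method [14] with a concavity argument in the style of [15].

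### A.3 Proofs and derivations

#### A.3.1 The Gram chain (Theorem 1)

We have $J(\theta)=\min_Z\mathcal J(\theta,Z)$, where

$$\mathcal J(\theta,Z)=\sum_{\ell=1}^L\big(\|E_\ell\|_F^2+\|W_\ell\|_F^2\big).$$

For fixed $\theta$, this is a strictly convex quadratic in the hidden activities, because $Z\mapsto(E_1,\dots,E_{L-1})$ is an affine bijection. For fixed $Z$, it is a strictly convex quadratic in $\theta$, with minimiser $W_\ell=Z_\ell Q_{\ell-1}^{-1}Z_{\ell-1}^T$ and minimum $\mathcal K(Z)$.

Both partial minimisers are smooth. The critical points, local minima and global minima of $J$, $\mathcal J$ and $\mathcal K$ therefore correspond. So do the second-order critical points, since the Hessians of $J$ and $\mathcal K$ are Schur complements of positive definite blocks in the Hessian of $\mathcal J$.

The critical point equations of $\mathcal J$ are

$$W_\ell=E_\ell Z_{\ell-1}^T\quad(\ell\le L),\qquad E_\ell=W_{\ell+1}^TE_{\ell+1}\quad(\ell<L). \tag{4}$$

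They imply

$$E_\ell=Z_\ell Q_{\ell-1}^{-1},\qquad R=\sum_{\ell=1}^LW_{L:\ell+1}E_\ell=SE_L. \tag{5}$$

In particular, $E_L$ has rank $d$, and its row space contains that of every $E_\ell$. For $1\le\ell<L$, the derivative of $\mathcal K$ with respect to $K_\ell$ is

$$G_\ell=Q_{\ell-1}^{-1}-Q_\ell^{-1}K_{\ell+1}Q_\ell^{-1}=Q_{\ell-1}^{-1}-E_{\ell+1}^TE_{\ell+1},$$

and criticality of $\mathcal K$ means $Z_\ell G_\ell=0$. At a critical point,

$$G_\ell\succeq0\iff E_{\ell+1}Q_{\ell-1}E_{\ell+1}^T\preceq I\iff\text{Eq. 2 holds at }\ell. \tag{6}$$

It remains to show that $G_\ell\succeq0$ at a second-order critical point.

Suppose that $u^TZ_\ell=0$ for some unit vector $u$. The perturbation $Z_\ell+tuv^T$ changes $K_\ell$ by $t^2vv^T$, and so changes $\mathcal K$ by $t^2v^TG_\ell v+O(t^4)$. Since $v$ is arbitrary, $G_\ell\succeq0$.

Otherwise $Z_\ell$ has rank $n_\ell\ge d$, so $\dim\ker G_\ell\ge d$. The symmetric matrix $Q_{\ell-1}^{1/2}E_{\ell+1}^TE_{\ell+1}Q_{\ell-1}^{1/2}$ then has rank at most $d$ and eigenvalue $1$ with multiplicity at least $d$. It is therefore a projection, and again $G_\ell\succeq0$. ∎

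#### A.3.2 A comparison principle

Call a sequence $(Q_0,\dots,Q_m)$ of positive definite matrices an *upper chain* if it satisfies Eq. 2 for $1\le\ell<m$. Call it a *lower chain* if it satisfies the reverse inequalities. For symmetric $A$ and $B\succ0$,

$$v^TAB^{-1}Av=\max_u\,(2u^TAv-u^TBu).$$

This identity shows that convex combinations of lower chains are lower chains. It also shows that $(s_\ell I+V)_\ell$ is a lower chain for every $V\succeq0$.

**Lemma 1.** *Let $m\ge1$, and let $Q$ be an upper chain with all $Q_\ell\succeq I$ and $Q_m\succ s_mI$.*

*(a) $Q_\ell\succ s_\ell I$ for $1\le\ell\le m$.*

*(b) If $B$ is a lower chain with $B_0\preceq Q_0$ and $B_m\preceq Q_m$, then $B_\ell\preceq Q_\ell$ for all $\ell$. If moreover $B_m\prec Q_m$, then $B_\ell\prec Q_\ell$ for all $\ell\ge1$.*

*Proof.* We first show that strict inequality propagates backwards. Let $B$ be any positive definite sequence with $B\preceq Q$ termwise. Suppose that $B_{\ell+1}\prec Q_{\ell+1}$ and that $B$ satisfies the lower-chain inequality at $\ell$. Then $B_\ell\prec Q_\ell$. Otherwise $Q_\ell v=B_\ell v=:w$ for some unit vector $v$, and

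$$v^TQ_{\ell+1}v\le1+w^TQ_{\ell-1}^{-1}w\le1+w^TB_{\ell-1}^{-1}w\le v^TB_{\ell+1}v,$$

a contradiction.

(a) Let $s(x)$ be the piecewise linear interpolation of $(s_n)$, with $s(x)=1$ for $x\le1$. Convexity of $(a,b)\mapsto a^2/b$ gives

$$s(x+1)\ge1+s(x)^2/s(x-1)\qquad\text{for all real }x\ge1 .$$

Let $h\ge0$ be minimal such that $Q_\ell\succeq s(\ell-h)I$ for all $\ell$. It exists because $h=m$ works. The inequality is strict at $\ell=m$, and by backward propagation it is strict whenever $\ell-h\ge1$. At the other indices, $s(\ell-h)$ is locally constant in $h$. A positive $h$ could therefore be decreased. Hence $h=0$, with strict inequality for $\ell\ge1$.

(b) For $t\in[0,1)$, the lower chain $B^t_\ell=(1-t)s_\ell I+tB_\ell$ satisfies $B^t_0\preceq Q_0$ and $B^t_m\prec Q_m$. The set of $t\in[0,1)$ with $B^t\preceq Q$ contains $0$ by (a) and is relatively closed. It is relatively open because, by backward propagation, the inequalities at $\ell\ge1$ are strict. It is therefore all of $[0,1)$, and we let $t\to1$. The strict statement follows by backward propagation. ∎

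#### A.3.3 A certificate of global optimality

Fix a critical point $\theta$. Let the columns of $U\in\mathbb R^{N\times d}$ be an orthonormal basis of the row space of $E_L$, and set

$$\bar Z_\ell=Z_\ell U,\qquad\bar E_\ell=E_\ell U,\qquad\bar K_\ell=U^TK_\ell U,\qquad\bar Q_\ell=I_d+\bar K_\ell .$$

**Lemma 2.** *If all $G_\ell\succeq0$ and $\bar K_L\succ\tau_LI$, then $\bar Q$ is an upper chain and $\theta$ is the unique global minimum up to the transformations in Theorem 2(b).*

*Proof.* Let $\bar J$ be the objective with $(Z_0,Z_L)$ replaced by $(\bar Z_0,\bar Z_L)$. Right multiplication by $U$ cannot increase a Frobenius norm, so $\bar J\le J$ everywhere.

Since $E_\ell=\bar E_\ell U^T$, the barred quantities satisfy Eq. 4. Thus $\theta$ is a critical point of $\bar J$ with activities $\bar Z_\ell$, and $\bar J(\theta)=J(\theta)$. Moreover,

$$\bar E_{\ell+1}\bar Q_{\ell-1}\bar E_{\ell+1}^T=E_{\ell+1}Q_{\ell-1}E_{\ell+1}^T\preceq I,$$

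so $\bar Q$ is an upper chain by Eq. 6. Lemma 1(a) gives $\bar K_\ell\succ0$ for $\ell\ge1$. Writing $\bar G_\ell$ for the analogue of $G_\ell$ in the projected problem, $\bar Z_\ell\bar G_\ell=0$ now forces $\bar G_\ell=0$. Hence $\bar Q$ is also a lower chain.

Let $\theta'$ be any global minimum of the coercive function $\bar J$. By Theorem 1, its chain $Q'$ is an upper chain with the same endpoints as $\bar Q$. By the argument just given, it is also a lower chain. Applying Lemma 1(b) in both directions yields $Q'=\bar Q$.

Equal Gram matrices give $Z'_\ell=O_\ell\bar Z_\ell$ with $O_\ell$ orthogonal. The ridge formula then gives $W'_\ell=O_\ell W_\ell O_{\ell-1}^T$. Consequently

$$J(\theta)=\bar J(\theta)=\min\bar J\le\min J .$$

Any other global minimum of $J$ also minimises $\bar J$, and so has the stated form. ∎

#### A.3.4 The projected targets are large

**Lemma 3.** *At every second-order critical point, $\bar K_L\succeq(\sigma/\gamma)I$.*

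*Proof.* Since $\bar Z_L$ is square, it suffices to bound $\bar Z_L\bar Z_L^T$. Put $F_\ell=I-\bar Q_\ell^{-1}$ and $\Phi=F_{L-1}\cdots F_0$, so that $\|\Phi\|\le1$. Eq. 5 for the projected problem gives $W_{\ell+1}\bar Z_\ell=\bar Z_{\ell+1}F_\ell$. Also $R=SE_L=RUU^T$. Therefore

$$M\bar Z_0=\bar Z_L\Phi,\qquad R=\bar Z_L(I-\Phi)U^T .$$

**Case $\Sigma_{rr}\succ0$.** The residual covariance of any linear predictor dominates $\Sigma_{rr}$. Hence

$$\Sigma_{rr}/\gamma\preceq RR^T\preceq4\bar Z_L\bar Z_L^T .$$

If $d=1$, then $\Phi\in[0,1]$ and the factor $4$ can be dropped.

In the other two cases $K_0\ne0$. Let $\mu_-$ and $\mu_+=\chi\mu_-$ be its extreme non-zero eigenvalues.

**Case $\Sigma_{rr}=0$.** The rows of $R$ lie in the row space of $Z_0$, so $\bar K_0\succeq\mu_-I$. For $u\in\mathbb R^d$, the vector $b=M^Tu$ lies in the range of $\bar Z_0$, because $W_1=\bar E_1\bar Z_0^T$. Hence

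$$\|Z_0^Tb\|^2\le\mu_+\|b\|^2\le\chi\|\bar Z_0^Tb\|^2 .$$

The vectors $Z_L^Tu$ and $Z_0^Tb$ differ by $R^Tu$, which lies in the range of $U$. Using $\bar Z_0^Tb=\Phi^T\bar Z_L^Tu$, we obtain

$$u^T\Sigma_{yy}u/\gamma=\|\bar Z_L^Tu\|^2+\|Z_0^Tb\|^2-\|\bar Z_0^Tb\|^2\le\chi\|\bar Z_L^Tu\|^2 .$$

**Remaining case.** Here $\gamma\le1$, and $c,C>0$ denote constants that depend only on the data. Put $D_\ell=E_\ell E_\ell^T$ and $A_\ell=Z_\ell Q_{\ell-1}^{-1}Z_\ell^T=Z_\ell E_\ell^T$. Eq. 4 gives

$$A_\ell=W_\ell W_\ell^T+D_\ell\quad(\ell\le L),\qquad A_\ell=W_{\ell+1}^TW_{\ell+1}\quad(\ell<L). \tag{7}$$

Since $A_L=\bar Z_L\bar E_L^T$, we will bound $A_L$ from below and $E_L$ from above.

*Step 1: $A_L\succeq cI$.* From $K_\ell G_\ell=0$ we get $Q_\ell G_\ell Q_\ell=G_\ell\preceq I$, which means $Q_\ell Q_{\ell-1}^{-1}Q_\ell\preceq Q_{\ell+1}$. By Cauchy–Schwarz, $\ell\mapsto v^TQ_\ell v$ is then log-convex for every $v\ne0$. Thus

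$$\|Q_{L-1}\|\le\max(\|Q_0\|,\|Q_L\|)\le C/\gamma,$$

which proves the claim. Log-convexity also gives

$$\|A_1\|=\max_{v\neq0}\frac{v^TK_1v}{v^TQ_0v}\le\|Q_L\|^{1/L}\le C\gamma^{-1/L}.$$

*Step 2: $a:=\operatorname{tr}A_L\le C\gamma^{-1/L}$.* Taking traces in Eq. 7 gives $\sum_{\ell=1}^L\operatorname{tr}D_\ell\le a$. For $\ell\ge2$, we have $W_\ell^TD_\ell W_\ell=D_{\ell-1}$ by Eq. 4 and $D_\ell\preceq I$ by Eq. 6. Hence

$$\operatorname{tr}A_\ell^2\le\operatorname{tr}A_{\ell-1}^2+2\operatorname{tr}D_{\ell-1}+\operatorname{tr}D_\ell .$$

Summing over $\ell$ and using $\operatorname{rank}A_1\le d$ gives $a^2/d\le d\|A_1\|^2+3a$, which proves the claim.

*Step 3: $\|E_L\|\le C\sqrt\gamma\,a$.* With $P=W_{L:2}W_{L:2}^T$, Eqs. 4 and 5 give $Z_L=SE_L+PE_LK_0$. Take an orthonormal eigenbasis $(v_j)$ of $K_0$ with eigenvalues $\mu_j$. Then

$$E_Lv_j=(S+\mu_jP)^{-1}Z_Lv_j .$$

Setting $T=S+\mu_+P$, it follows that

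$$a\ge\operatorname{tr}(T^{-1}Z_LZ_L^T)\ge c\|T^{-1}\|/\gamma .$$

If $\mu_j>0$, then $S+\mu_jP\succeq T/\chi$. So, with $\Pi$ the orthogonal projection onto $\ker K_0$,

$$\|E_L(I-\Pi)\|_F\le\chi\|T^{-1}\|\,\|Z_L\|_F\le C\sqrt\gamma\,a .$$

Now let $\Xi=Z_L\Pi$, so that $\Xi\Xi^T=\Sigma_{rr}/\gamma$. The matrix

$$\Xi(E_L\Pi)^T=A_L-Z_L(I-\Pi)E_L^T$$

has norm at most $Ca$. Since $E_L\Pi=S^{-1}\Xi$, the columns of $(E_L\Pi)^T$ lie in the range of $\Xi^T$. On that space, $\Xi$ is bounded below by $c/\sqrt\gamma$. Thus $\|E_L\Pi\|\le C\sqrt\gamma\,a$, proving the claim.

For a unit vector $u$, the three steps give

$$c\le u^TA_Lu\le\|\bar Z_L^Tu\|\,\|E_L\|\le C\gamma^{1/2-1/L}\|\bar Z_L^Tu\| .$$

Hence $\bar K_L\succeq c\gamma^{2/L-1}I$. This defines the constant in $\sigma$. ∎

#### A.3.5 The benign regime (Theorem 2)

Theorem 1 and Lemma 3 show that every second-order critical point satisfies the hypotheses of Lemma 2. This proves (a) and uniqueness.

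The function $J$ is analytic and coercive, so every trajectory converges to a critical point by (F1). The time-one map of the flow has an everywhere invertible derivative, equal to $\exp(-\nabla^2J)$ at a critical point. By (F2), only a null set of trajectories converges to strict saddles. This proves (b).

For (c), the lower chain $s_\ell I+\beta\bar K_0$ lies below $\bar Q$ at both endpoints, by Lemma 3 and the choice of $\beta$. (If $\Sigma_{xx}=0$, take $\beta=1$.) Lemma 1(b) gives $\bar Q_\ell\succeq s_\ell I+\beta\bar K_0$ for all $\ell$, and so

$$\|\bar Q_\ell^{-1}\bar Z_0^T\|\le\|\bar Q_\ell^{-1/2}\|\,\|\bar Q_\ell^{-1/2}\bar Z_0^T\|\le(\beta s_\ell)^{-1/2}.$$

Telescoping $I-\Phi$ gives

$$\Sigma_{yx}-M\Sigma_{xx}=\gamma RZ_0^T=\gamma\bar Z_L\sum_{\ell=0}^{L-1}F_{L-1}\cdots F_{\ell+1}\,\bar Q_\ell^{-1}\bar Z_0^T .$$

The bound follows from $\|\bar Z_L\|^2\le\|\Sigma_{yy}\|/\gamma$ and $\sum_{\ell\ge0}s_\ell^{-1/2}<5$. ∎

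#### A.3.6 A non-strict saddle at the threshold (Theorem 3)

The hypotheses give $K_L=\tau_Lvv^T$ for a unit vector $v$ with $K_0v=0$. Choose activities with $K_\ell=\tau_\ell vv^T$ for $1\le\ell<L$. Then $Q_\ell v=s_\ell v$ for all $\ell$, so $G_\ell v=0$. On $v^\perp$, the matrix $G_\ell$ agrees with $Q_{\ell-1}^{-1}$. The point is therefore critical, with all $G_\ell\succeq0$.

**The Hessian is positive semi-definite.** We have $Z_1=0$, and $\mathcal K$ depends on $Z_1$ only through $Z_1^TZ_1$. Its Hessian therefore splits into two blocks. The first is the form $\Delta\mapsto2\operatorname{tr}(\Delta G_1\Delta^T)\ge0$. The second is the Hessian of $\mathcal K$ with $Z_1$ fixed at zero, which is the objective of a network of depth $L-1$ with zero input. Since $\tau_L>\tau_{L-1}$, Lemma 2 shows that our point minimises that objective. The second block is thus positive semi-definite too.

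**The point is not a local minimum.** Let

$$(u_0,\dots,u_6)=\left(0,1,1,\tfrac45,\tfrac35,\tfrac25,\tfrac15\right),\qquad u_\ell=0\ \text{ for }\ell\ge7 .$$

For $\varepsilon\ge0$, vary the activities continuously so that $K_\ell=(s_\ell e^{\varepsilon u_\ell}-1)vv^T$ for $\ell\ge1$. Along this path,

$$\mathcal K=\sum_{\ell=1}^L\rho_\ell\,e^{\varepsilon(u_\ell-u_{\ell-1})}-\sum_{\ell=0}^{L-1}\frac{e^{-\varepsilon u_\ell}}{s_\ell}.$$

The first derivative at $\varepsilon=0$ vanishes by Eq. 3. Using $\rho_1=1$ and $\rho_\ell<3$, the second derivative is

$$\sum_\ell\rho_\ell(u_\ell-u_{\ell-1})^2-\sum_\ell\frac{u_\ell^2}{s_\ell}<\Big(1+\frac{15}{25}\Big)-\Big(1+\frac12+\frac{16}{125}\Big)<0 .$$

Theorem 1 transfers both conclusions to $\mathcal F_\gamma$. ∎

#### A.3.7 Finite reach of learning (Theorem 4)

**Critical points in $\Omega_k$.** At such a point, Eqs. 4 and 5 give $Z_1=0,\dots,Z_{k-1}=0$.

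Eigenvectors propagate along the chain as follows. Suppose that $v$ is an eigenvector of $Q_{\ell-1}$ and $Q_\ell$, with eigenvalues $q_{\ell-1}$ and $q_\ell>1$. Then $G_\ell K_\ell=0$ gives $G_\ell v=0$, and so

$$Q_{\ell+1}v=(1+q_\ell^2/q_{\ell-1})\,v. \tag{8}$$

Apply this to any eigenvector of $K_k$ with positive eigenvalue. We obtain a scalar lower chain $(q_{k-1},\dots,q_L)$ with $q_{k-1}=1$ and

$$q_L\le1+\|\Sigma_{yy}\|/\gamma<s_{m+1}.$$

The sequence $(s_1,\dots,s_{m+1})$ is an upper chain of the same length whose last entry exceeds $s_m$. Lemma 1(b) gives $q_k<s_2=2$. Hence $\|Z_k\|<1$ at *every* critical point in $\Omega_k$.

**Transverse curvature.** Write $\theta=(\zeta,\omega)$ with $\zeta=(W_1,\dots,W_k)$, and let $|\zeta|$ be the Euclidean norm. Since $k\ge3$, we have $M=O(|\zeta|^3)$ and

$$S(\zeta,\omega)=S(0,\omega)+W_{L:k}W_{L:k}^T+O(|\zeta|^4).$$

Expanding Eq. 1 gives

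$$J(\zeta,\omega)=J(0,\omega)+|\zeta|^2-\|W_k^TZ_k\|_F^2+O(|\zeta|^3),$$

where $Z_k=W_{L:k+1}^TS(0,\omega)^{-1}Z_L$ is the equilibrium activity at $(0,\omega)$. Thus $\nabla_\zeta J=0$ on all of $\Omega_k$, and $\nabla^2_\zeta J\succ0$ at every critical point in $\Omega_k$.

**(a)** Let $\omega^*$ minimise the coercive function $J(0,\cdot)$. Then $(0,\omega^*)$ is critical. Near it, $\nabla^2_\zeta J\succ0$, so $J(\zeta,\omega)\ge J(0,\omega)\ge J(0,\omega^*)$.

**(b)** Fix a sublevel set $\mathcal C=\{J\le J_0\}$, which is compact and forward invariant. On it, $|\nabla_\zeta J|\le b|\zeta|$ for some $b>0$. The critical points in $\mathcal C\cap\Omega_k$ form a compact set. They therefore have an open neighbourhood $\mathcal U$ on which $\langle\zeta,\nabla_\zeta J\rangle\ge c|\zeta|^2$ for some $c>0$. By compactness, there are $\delta,g>0$ such that $|\nabla J|\ge g$ on $\{\theta\in\mathcal C\setminus\mathcal U:|\zeta|\le\delta\}$.

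Along the flow, $\dot J=-|\nabla J|^2$ and $J\ge0$. As long as $|\zeta|\le\delta$, a trajectory in $\mathcal C$ can therefore spend total time at most $t_0=J_0/g^2$ outside $\mathcal U$. Grönwall's inequality gives

$$|\zeta(t)|\le e^{(b+c)t_0-ct}\,|\zeta(0)| .$$

If $|\zeta(0)|<\delta e^{-(b+c)t_0}$, then $|\zeta|$ never reaches $\delta$, so this bound holds for all time. Imposing also $J(\theta(0))<J_0$ and taking the union over $J_0$ gives the required open neighbourhood.

**(c)** Take a critical point in $\Omega_k$. Let $j\ge k$ be the first positive index with $K_j\ne0$, and let $v$ be an eigenvector of $K_j$ with positive eigenvalue. By Eq. 8, $K_\ell v=t_\ell v$ for all $\ell\ge1$, where $t_\ell>0$ exactly when $\ell\ge j$. This direction contributes

$$\alpha=\sum_{\ell=j}^La_\ell,\qquad a_\ell=\frac{t_\ell}{1+t_{\ell-1}},$$

to $\mathcal K$. Unrolling $t_\ell=a_\ell(1+t_{\ell-1})$ and using $x\le e^{x/e}$ gives

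$$\lambda_{\min}(\Sigma_{yy})/\gamma\le t_L=\sum_{i=j}^La_i\cdots a_L\le m\,e^{\alpha/e}. \tag{9}$$

We now switch on one more layer in direction $v$. Replace $t_{j-1},\dots,t_{L-1}$ by

$$t'_{\ell-1}=e^{-1/m}a_\ell\,(1+t'_{\ell-2})\quad(j\le\ell\le L),\qquad t'_{j-2}=0 .$$

The new Gram matrices are realisable, since the only change of rank is that $K_{j-1}$ now has rank one. As $j-1\ge2$, we still have $K_1=0$, and the contribution of $v^\perp$ is unchanged. Unrolling gives $t'_{L-1}\ge t_L/e$, so the new contribution of $v$ is

$$e^{-1/m}\alpha+\frac{t_L}{1+t'_{L-1}}<e^{-1/m}\alpha+e .$$

If the original point were a global minimum, this would force $\alpha<e/(1-e^{-1/m})\le e(m+1)$. Eq. 9 would then give $\lambda_{\min}(\Sigma_{yy})<\gamma me^{m+1}$, contrary to the hypothesis. ∎

#### A.3.8 The critical depth (Theorem 5)

**(a)** For $\gamma\le1$, every case in the definition of $\sigma$ gives $\sigma\ge c\gamma^{2/L}$, with $c$ depending only on the data. Since $\tau_L<\kappa^L$ and $\gamma=\kappa^{-L_c}$, we have $\gamma\tau_L\le\sigma/2$ whenever

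$$f(L):=L_c(1-2/L)-L\ge\log_\kappa(2/c).$$

The function $f$ is concave. It satisfies $f(3)=L_c/3-3$, and $f(L_c-C)\ge C-4$ when $L_c\ge2C$. Choosing $C$ large and then $\gamma_0$ small makes the inequality hold on all of $[3,L_c-C]$. Theorem 2 then applies with $\beta\ge c'\gamma^{2/3}$, which gives the stated bound after enlarging $C$.

**(b)** Let $m$ be the least positive integer with $\gamma\tau_{m+1}>\|\Sigma_{yy}\|$. By §A.1, $m=L_c+O(1)$. For $C$ large, $L\ge L_c+C$ therefore implies $k:=L-m+1\ge3$, and parts (a) and (b) of Theorem 4 apply. Finally, since $\kappa>e$,

$$\gamma\,m\,e^{m+1}=O\big(L_c\,(e/\kappa)^{L_c}\big)\to0\qquad\text{as }\gamma\to0 .$$

By Theorem 4(c), the local minimum is spurious for all sufficiently small $\gamma$. ∎
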